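# Batch, Online or One Fixed Kernel: Sharp Worst-Case Comparisons for Multi-kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Multi Kernel Learning (MKL) is usually compared by experiment with two alternatives: a batch solver and a fixed combination of the kernels. We make both comparisons for every MKL formulation that constrains only the block norms of the classifier and of the instances. All complexities are worst case over the base kernels that obey the constraints.

Let $d$ be the batch complexity (VC dimension) at margin $\gamma/12$. Whatever the number of kernels, binary data with margin $\gamma$ can be learned online with $O(d^2)$ mistakes, and by the Perceptron with one fixed kernel with $2^{O(d)}$ mistakes. If the regularizer is convex and the kernels are constrained only by a uniform bound, $O(d\log(d+1))$ mistakes suffice. All three rates are attained.

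We also identify the best fixed kernel, nonlinear combinations included. Under a uniform bound it is exactly a weighted sum. In general it is a sum with instance-dependent weights, up to a factor two in the margin.

## 1. Introduction

Recognition systems describe each input by many cues, and Multi Kernel Learning (MKL) is a standard way of combining them. The classifier has one block per kernel, and a regularizer restricts the norms of the blocks. Many regularizers have been proposed, from $p$-norms [13] to hierarchical penalties [3], and most come with their own algorithm and analysis.

For $p$-norms, Jie et al. [10] gave an online algorithm, OM-2, whose mistake bound can be made logarithmic in the number $F$ of kernels. Their aim was batch accuracy at online cost, and they tested OM-2 against a batch solver and against the average kernel. The average is known to be a strong baseline [8]. These experiments raise two questions about MKL as a whole. How much can be lost by learning online? How much can be lost by fixing the kernel in advance?

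For general classes both losses are unbounded. Thresholds have VC dimension one and no finite mistake bound [15]. Classes of small VC dimension may have no large-margin embedding [4], and a class that is learnable at every margin need not embed in any learnable Banach space [2].

The known positive results have a narrower scope. Mirror descent is nearly optimal among *online* methods [25]. Comparisons with batch learning hold for quadratically convex sets [14], or up to the UMD constant of the norm [7], which is unbounded over MKL regularizers. Parameter-free methods [19, 12, 6] adapt to the relevant blocks, at a cost logarithmic in $F$ or in a prior weight. On the kernel side, Warmuth and Vishwanathan [26] showed that no embedding matches multiplicative updates on sparse targets. The closest structural results are Pisier's [22, 23], which relate uniformly convex lattices to Hilbert space by interpolation. They concern a norm and its dual, with constants that depend on the norm.

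In this paper we answer both questions for arbitrary constraints on the block norms of classifiers and instances. Like the bound of [10], our complexities are worst case over the base kernels that satisfy the constraints. Let $d$ be the VC dimension at margin $\gamma/12$. The largest possible mistake bounds on binary data with margin $\gamma$ are as follows.

| Formulation | Learner | Mistakes |
|---|---|---|
| convex regularizer, uniformly bounded kernels | best online learner | $\Theta(d\log d)$ |
| arbitrary | best online learner | $\Theta(d^2)$ |
| arbitrary | Perceptron bound, best fixed kernel | $2^{\Theta(d)}$ |

No entry depends on $F$. The quadratic bound comes from a multiclass algorithm that also has a hinge loss guarantee on non-separable sequences. We further show that, for uniformly bounded kernels, no fixed kernel has a better worst-case margin than the best weighted sum. This gives the exact single-kernel complexity of the problem solved by OM-2.

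Section 2 defines the setting and Section 3 presents the algorithm. Section 4 contains the two comparisons, and Section 5 concludes. All proofs are in Appendix A.

## 2. Preliminaries

Let $H=\ell_2$, and let $e\in H$ be a fixed unit vector. The *profile* of a block vector $\bar z=(z^1,\dots,z^F)\in H^F$ is $|\bar z|=(\|z^1\|,\dots,\|z^F\|)$. Inequalities between profiles are coordinatewise. The notation $O(\cdot)$ hides only absolute constants.

**Multi-class classification.** As in [10], there are $F$ joint feature maps $\phi^j(x,y)$ over a finite label set, and $\bar u$ gives label $y$ the score $\bar u\cdot\bar\phi(x,y)$. The profile of an instance $x$ is

$$r_j(x)=\max_{y,y'}\|\phi^j(x,y)-\phi^j(x,y')\|.$$

In the binary case we identify $x$ with a block vector $\bar z$ and put $\bar\phi(x,y)=y\bar z/2$ for $y=\pm1$. Then $r(x)=|\bar z|$, and the base kernels are $K^j(\bar z,\bar z')=z^j\cdot z'^j$.

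**Loss function.** The hinge loss at margin $\gamma$ is

$$\ell_\gamma(\bar u,x,y)=\max_{y'\ne y}\big(1-\bar u\cdot(\bar\phi(x,y)-\bar\phi(x,y'))/\gamma\big)_+ .$$

**Group norm.** We write $\|\bar z\|_{2,q}$ for the $q$-norm of $|\bar z|$, and $p$ for the exponent dual to $q$. For $2\le q<\infty$, the potential $g_q=\frac1{2q}\|\cdot\|_{2,q}^2$ of OM-2 satisfies [11]

$$g_q(\bar\theta+\bar z)\le g_q(\bar\theta)+\nabla g_q(\bar\theta)\cdot\bar z+\tfrac12\|\bar z\|_{2,q}^2. \tag{1}$$

### 2.1. Multi Kernel Learning

A *formulation* is a pair $(\mathcal W,\mathcal R)$ of nonempty, compact, downward closed subsets of $\mathbb R_+^F$. Its hypotheses are all $\bar u$ with $|\bar u|\in\mathcal W$. Its instances are all those with profile in $\mathcal R$. Thus $\mathcal W$ is a sublevel set of the regularizer, and $\mathcal R$ records what is known about the diagonals of the kernels.

The formulation is *convex* if $\mathcal W$ is convex. It has *bounded kernels* if $\mathcal R=[0,1]^F$. Up to scaling, the setting of [10] has bounded kernels and $\mathcal W=\{w\ge0:\|w\|_p\le1\}$. Other sets $\mathcal R$ describe, for example, cues that are present in only some images. We always assume $0<\gamma\le\max_{w\in\mathcal W,r\in\mathcal R}w\cdot r$.

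### 2.2. Batch, Online and Single-Kernel Learning

We measure a formulation by three numbers, all defined for binary labels.

- $\mathrm{Bat}(\gamma)$ is the largest number of instances that are *shattered with margin* $\gamma$: for every labeling, some hypothesis has $y_t\,\bar u\cdot\bar z_t\ge\gamma$ for all $t$. This number governs the i.i.d. sample complexity [1, 2].
- $\mathrm{Onl}(\gamma)$ is the best deterministic mistake bound on sequences that some hypothesis separates with margin $\gamma$. It equals the largest depth of a shattered tree [15, 1]. Such a tree consists of instances $\bar z_t(y_1,\dots,y_{t-1})$ and hypotheses $\bar u(y)$ with $y_t\,\bar u(y)\cdot\bar z_t\ge\gamma$ for all $y$ and $t$.
- $\mathrm{Ker}(\gamma)$ is the infimum of $\kappa^{-2}$ over kernels that *turn margin $\gamma$ into margin $\kappa>0$*. This means that the feature map $\Phi$ and some map $\Psi$ take values in the unit ball of a Hilbert space, and that $y\,\bar u\cdot\bar z\ge\gamma$ implies $y\,\Psi(\bar u)\cdot\Phi(\bar z)\ge\kappa$. Both maps may be nonlinear.

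The last number is the Perceptron bound of the best fixed kernel. Hence

$$\mathrm{Bat}(\gamma)\le\mathrm{Onl}(\gamma)\le\mathrm{Ker}(\gamma). \tag{2}$$

Our goal is to reverse these inequalities.

## 3. Algorithm

The algorithm depends on the formulation through two parameters at a scale $\varepsilon>0$.

The *depth* $s(\varepsilon)$ is the largest number of instances that are pairwise orthogonal in every block and are shattered with margin $\varepsilon$.

The *width* $n(\varepsilon)$ is the largest number of disjoint sets $A_1,\dots,A_n\subseteq\{1,\dots,F\}$ for which there are one $r\in\mathcal R$ and $w^1,\dots,w^n\in\mathcal W$ with $\sum_{j\in A_i}w^i_jr_j\ge\varepsilon$ for all $i$. It counts the groups of kernels that could each decide the same instance.

The first step puts every formulation into one normal form, using rescaled copies of the base kernels that the instance switches on or off.

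**Lemma 1.** *Let $0<\varepsilon\le\gamma$, $s=s(\varepsilon)$ and $n=n(\varepsilon)$. There are countably many gates $\pi_i:\mathcal R\to[0,\infty)$, each attached to a kernel $j(i)$, with the following properties. For $r\in\mathcal R$ and $|\bar z|\le r$, put $\rho_i=\sqrt{\pi_i(r)}\,r_{j(i)}$ and $\tilde z^i=\sqrt{\pi_i(r)}\,z^{j(i)}$.*

*(a) We have $\sum_i\rho_i^2\le96n$, and only $O(F\log^2(2sF))$ gates are nonzero at $r$.*

*(b) For every hypothesis $\bar u$ there is a block vector $\tilde u$, supported on a finite set $I$ of gates, such that for all such $r$ and $\bar z$*

$$\|\tilde u\|_{2,2}^2\le6s\varepsilon^2,\qquad \sum_{i\in I}\rho_i^2\le5,\qquad|\tilde u\cdot\tilde z-\bar u\cdot\bar z|\le6\varepsilon .$$

On data with margin $12\varepsilon$, a Perceptron that knew $I$ would make $O(s)$ mistakes, and one that uses all the gates makes $O(sn)$. Algorithm 1 pays only a factor logarithmic in $n$ for not knowing $I$. Its potential is a relative of the parameter-free and scale-invariant potentials of [19, 12]. A logarithm of a similar ratio of squared norms appears in the batch bounds of [17]. We write $\operatorname{shc}x=(\sinh x)/x$, with $\operatorname{shc}0=1$.

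> **Algorithm 1**
>
> **Input:** the gates of Lemma 1, and $\lambda=\sqrt{\ln n+7}$.
> **Initialize:** $\theta^i=0$ and $v_i=0$ for all $i$.
> **For** $t=1,2,\dots$
> 1. Receive $x_t$ and set $r=r(x_t)$. For each $i$ with $\rho_i>0$, put $\tilde\phi^i(y)=\sqrt{\pi_i(r)}\,\phi^{j(i)}(x_t,y)$ and $v_i'=v_i+\rho_i^2$. Other indices are idle in this round.
> 2. Set $\alpha_i=\operatorname{shc}\big(\lambda\|\theta^i\|/\sqrt{v_i'}\big)\operatorname{shc}\big(\lambda\rho_i/\sqrt{v_i'}\big)$.
> 3. Predict $\hat y_t\in\arg\max_y\sum_i\alpha_i\,\theta^i\cdot\tilde\phi^i(y)$, and receive $y_t$.
> 4. If $\hat y_t\ne y_t$, set $\theta^i\leftarrow\theta^i+\tilde\phi^i(y_t)-\tilde\phi^i(\hat y_t)$ and $v_i\leftarrow v_i'$.

**Theorem 1.** *Take any formulation and $0<\delta<1$, and run Algorithm 1 with $\varepsilon=\delta\gamma/6$. On every multiclass sequence with profiles in $\mathcal R$, and for every hypothesis $\bar u$, the number of mistakes satisfies*

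$$M\le \frac{L}{1-\delta}+C+\sqrt{\frac{LC}{1-\delta}},$$

*where $L=\sum_t\ell_\gamma(\bar u,x_t,y_t)$ and $C=6\big(\frac{\delta}{1-\delta}\big)^2s(\varepsilon)\big(\ln n(\varepsilon)+7\big)$.*

For bounded kernels and $\|\bar u\|_{2,1}\le1$ we have $s(\varepsilon)\le\varepsilon^{-2}$ and $n(\varepsilon)\le F$. So $C=O(\gamma^{-2}\ln 2F)$ for every $\delta\le1/2$, which is the order obtained in [10, Corollary 1]. In general both parameters are controlled by the batch complexity, and this reverses (2).

**Corollary 1.** *For any formulation, let $s$, $n$ and $d$ be the depth, the width and the value of $\mathrm{Bat}$ at $\gamma/12$. Then*

$$\mathrm{Onl}(\gamma)\le6s(\ln n+7)\le51d^2,\qquad \mathrm{Ker}(\gamma)\le16sn\le32\,d\,2^d .$$

Consider any family of formulations, with no bound on $F$. If one of the three complexities is bounded over the family at every margin, then so are the other two.

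### 3.1. Implementation

Each $\theta^i$ is a linear combination of features of past mistakes under the single kernel $j(i)$. As in OM-2, the weight vector of a block is a scalar multiple of $\theta^i$. Scores and norms can therefore be computed from the base kernel values between the new instance and the stored mistakes. The gates need only the profile of the instance.

The gates are given by formula (7), in terms of a vector $a(r)$ that we obtain from an extremal problem. We do not claim that this problem can be solved efficiently for every formulation.

## 4. Comparisons

### 4.1. Online versus Batch

Under the assumption of [10] on the kernels, the quadratic loss becomes logarithmic for every convex regularizer. Moreover, $p$-norms alone come within one more logarithm.

**Theorem 2.** *Take a convex formulation with bounded kernels, and let $d=\mathrm{Bat}(\gamma/12)$.*

*(a) $\mathrm{Onl}(\gamma)=O(d\log(d+1))$.*

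*(b) There are $O(\log(d+1))$ copies of the OM-2 potential, each with its own exponent and its own fixed rescaling of the kernels, with the following property. The mistake-driven algorithm that predicts with the gradient of their sum satisfies $M\le2L+C+\sqrt{2LC}$ in the setting of Theorem 1, with $C=O(d\log^2(d+1))$.*

Part (a) bounds the depth of shattered trees and does not give an efficient algorithm. The next theorem shows that the rates in Corollary 1 and Theorem 2(a) cannot be improved, whatever constant replaces 12.

**Theorem 3.** *Let $h,k\ge1$ be integers.*

*(a) There is a convex formulation with $\mathrm{Onl}(1)\ge hk$ and $\mathrm{Ker}(1)\ge h2^k$ such that, for all $0<\varepsilon\le1$,*

$$s(\varepsilon)\le h/\varepsilon^2,\qquad n(\varepsilon)\le2^k,\qquad\mathrm{Bat}(\varepsilon)=O\big((h+k+\log(1/\varepsilon))/\varepsilon^2\big).$$

*(b) There are a convex formulation with bounded kernels and a margin $\gamma$ such that $\mathrm{Onl}(\gamma)\ge h16^h$, while $\mathrm{Bat}(c\gamma)=O(16^h/c^2)$ for all $0<c\le1$.*

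Taking $h=k$ in (a) gives the quadratic and exponential gaps. In that example the kernels are the edges of a tree and the regularizer favors paths. An online adversary can choose the branch to explore after seeing the predictions, which a fixed sample cannot do.

### 4.2. Many Kernels versus One

A fixed kernel may be a product of the base kernels, a polynomial in them, or any other function of the features. We show that in the worst case sums are enough. A *gated sum* is a kernel

$$K(\bar z,\bar z')=\sum_{j=1}^F\min\{\pi_j(|\bar z|),\pi_j(|\bar z'|)\}\,K^j(\bar z,\bar z') \tag{3}$$

with nonnegative functions $\pi_j$. Instance-dependent weights, combined by a product in place of the minimum, were introduced in localized MKL [9].

**Theorem 4.** *(a) Take any formulation, and suppose that some kernel turns margin $\gamma$ into margin $\kappa$. Then some gated sum turns margin $(1+\delta)\gamma$ into margin $\delta\kappa$ for every $\delta>0$.*

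*(b) For bounded kernels, a weighted sum $\sum_j\pi_jK^j$ with constant weights is optimal among all kernels, and*

$$\frac1{\mathrm{Ker}(\gamma)}=\max_{\pi\ge0,\ \sum_j\pi_j=1}\ \min\Big\{\sum_j\pi_jc_j^2\ :\ c\in[0,1]^F,\ \max_{w\in\mathcal W}w\cdot c\ge\gamma\Big\}. \tag{4}$$

*If $\mathcal W$ is also invariant under permutations, the average kernel is optimal.*

**Corollary 2.** *Let $2\le q<\infty$, and let the hypotheses be those with $\|\bar u\|_{2,p}\le1$.*

*(a) For bounded kernels, $\mathrm{Ker}(\gamma)=F\big/\big(k+(\gamma^q-k)^{2/q}\big)$, where $k=\lfloor\gamma^q\rfloor$.*

*(b) For instances with $\|\bar z\|_{2,q}\le1$,*

$$\min\{F,\lfloor\gamma^{-q}\rfloor\}\le\mathrm{Ker}(\gamma)\le(q-1)^2\gamma^{-q}.$$

*The upper bound is achieved by (3) with $\pi_j(r)=r_j^{q-2}$. The same two bounds hold for $F\times F$ matrices with the Schatten $p$- and $q$-norms, the geometry of the matrix Perceptron [5].*

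In (a), put $B=F^{2/q}/\gamma^2$. OM-2 makes $O(qB)$ mistakes, while the best single-kernel bound is $\min\{B^{q/2},F^{1-2/q}B\}$ up to a factor two. For fixed $p>1$, the advantage of learning the kernel is therefore polynomial, of degree exactly $q/2$. The exponent in (b) agrees with the interpolation estimates of [23]; here it is achieved by an explicit kernel.

## 5. Conclusion

For constraints on block norms, and in the worst case over base kernels, batch learnability at every margin implies both online learnability and learnability with one fixed kernel. The online cost is at most quadratic, and it is a logarithmic factor for convex regularizers with bounded kernels. The cost of fixing the kernel is at most exponential. Each of these rates is attained.

Two questions remain open: whether an efficient algorithm achieves Theorem 2(a), and whether that bound holds without convexity.

## A. Appendix

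### A.1. Proof of Lemma 1

We use two extremal arguments, in the spirit of the change-of-density theorems of Rosenthal and Maurey [24, 18]. Both hold for every $\varepsilon>0$.

**Lemma 2.** *For each $r\in\mathcal R$ there is a vector $a=a(r)\ge0$, the coordinatewise maximum of at most $n(\varepsilon)$ vectors $(w_jr_j)_j$ with $w\in\mathcal W$, such that*

$$\sum_j\min\{a_j,\varepsilon\}\le3\varepsilon n(\varepsilon),\qquad\sum_{j:\,w_jr_j>2a_j}w_jr_j\le2\varepsilon\quad\text{for all }w\in\mathcal W. \tag{5}$$

*Proof.* For $w^1,\dots,w^k\in\mathcal W$ put $a_j=\max_iw^i_jr_j$, with $a=0$ if $k=0$. Choose a family that maximizes $\|a\|_1-\varepsilon k$. One exists by compactness, since $\|a\|_1$ is bounded.

Adding $w$ to the family cannot help, so $\sum_j(w_jr_j-a_j)_+\le\varepsilon$. This gives the second inequality. If $k=0$ we are done.

Otherwise partition the coordinates into $A_1,\dots,A_k$ according to an index that attains the maximum. Deleting $w^i$ lowers $\|a\|_1$ by at most $\sum_{j\in A_i}w^i_jr_j$, so this sum is at least $\varepsilon$. Hence $k\le n(\varepsilon)$.

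Now split each $A_i$ greedily into groups on which $\sum_j\min\{a_j,\varepsilon\}$ lies in $[\varepsilon,2\varepsilon)$, leaving a remainder on which it is below $\varepsilon$. By the definition of the width there are at most $n(\varepsilon)$ groups in all. The total is therefore at most $2\varepsilon n(\varepsilon)+\varepsilon k$. ∎

**Lemma 3.** *For each $w\in\mathcal W$ there is a vector $\sigma\ge0$ such that, with $0/0=0$,*

$$\sum_jw_j\sigma_j\le3\varepsilon s(\varepsilon),\qquad\sum_j\frac{w_jr_j^2}{\max\{r_j,\sigma_j\}}\le3\varepsilon\quad\text{for all }r\in\mathcal R. \tag{6}$$

*Proof.* For $r^1,\dots,r^T\in\mathcal R$ put $\sigma_j=(\sum_t(r^t_j)^2)^{1/2}$. Choose $T\ge0$ and a family that maximize $w\cdot\sigma-\varepsilon T$. The maximum exists because $w\cdot\sigma$ grows at most like $\sqrt T$.

Adding $r$ shows that $\sum_jw_j\big(\sqrt{\sigma_j^2+r_j^2}-\sigma_j\big)\le\varepsilon$. The bracket is at least $r_j^2/(3\max\{r_j,\sigma_j\})$, which gives the second inequality.

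Repeating every member twice shows that $(\sqrt2-1)\,w\cdot\sigma\le\varepsilon T$. It remains to prove $T\le s(\varepsilon)$.

Deleting $r^t$ shows that

$$\varepsilon\le\sum_jw_j\Big(\sigma_j-\sqrt{\sigma_j^2-(r^t_j)^2}\Big)\le\sum_jw_j(r^t_j)^2/\sigma_j .$$

Take orthonormal vectors $e_t$ and put $z_t^j=r^t_je_t$. Given labels $y$, let $u^j=(w_j/\sigma_j)\sum_ty_tz_t^j$, or $u^j=0$ if $\sigma_j=0$. Then $|\bar u|\le w$, and the last display gives $y_t\,\bar u\cdot\bar z_t\ge\varepsilon$. So $T\le s(\varepsilon)$. ∎

**The gates.** Rescale $\mathcal W$ so that $\varepsilon=1$. The indices are triples $i=(j,\tau,\beta)$, where $\tau$ and $\beta$ are integer powers of two, and $j(i)=j$. With $m_j=4\min\{a_j(r),1\}$, define

$$\pi_{j,\tau,\beta}(r)=\begin{cases}\tau&\text{if }\ \dfrac1{6sF^2}\le\tau r_j^2\le\min\{\beta,\ m_j^2/\beta\},\\[2mm]0&\text{otherwise.}\end{cases} \tag{7}$$

**Part (a).** For fixed $j$ and $\beta$, the nonzero values $\rho_i^2=\tau r_j^2$ sum to at most $2\min\{\beta,m_j^2/\beta\}$. Summing over $\beta$ gives at most $8m_j$. By (5), the total over $j$ is at most $96n$.

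A nonzero gate has both $\tau r_j^2$ and $\beta$ in $[1/(6sF^2),\,96sF^2]$. This gives the count.

**Part (b).** Let $w=|\bar u|$, take $\sigma$ from Lemma 3, and put $b_j=w_j\sigma_j$. For each $j$ with $b_j>0$, make two choices:

- $\tau_j$ is the largest power of two that is at most $w_j/\sigma_j$;
- $\beta_j$ is the smallest power of two that is at least $\min\{b_j,3\}$, so that $\beta_j\le\min\{2b_j,4\}$.

Let $I$ consist of the triples $(j,\tau_j,\beta_j)$, and give $\tilde u$ the block $u^j/\sqrt{\tau_j}$ at each of them. Then $\|\tilde u\|_{2,2}^2\le2\sum_jb_j\le6s$.

Fix $r$, and write $\mu_j=w_jr_j$ and $E_j=w_jr_j^2/\sigma_j=\mu_j^2/b_j$. For $i=(j,\tau_j,\beta_j)$ we have $\rho_i^2\le E_j$ and $\rho_i^2\le\beta_j\le2b_j$. Their geometric mean gives $\rho_i^2\le\sqrt2\mu_j$. By (6),

$$\sum_{i\in I}\rho_i^2\le\sqrt2\sum_{j:\,b_j>0}\min\{E_j,\mu_j\}\le3\sqrt2<5 .$$

Call $j$ *good* if $r_j\le\sigma_j$ and $1/F\le\mu_j\le2a_j$. By (5) and (6), the other coordinates have $\sum\mu_j\le3+1+2=6$.

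A good $j$ has $b_j>0$, and $E_j\le\min\{b_j,3\}$ by (6). Therefore

$$\tau_jr_j^2\le E_j\le\beta_j,\qquad \tau_jr_j^2\beta_j\le\min\{2\mu_j^2,12\}\le m_j^2,\qquad\tau_jr_j^2\ge\frac{\mu_j^2}{2b_j}\ge\frac1{6sF^2}.$$

So its gate in $I$ is nonzero. Finally, $\tilde u\cdot\tilde z$ is the sum of $u^j\cdot z^j$ over the $j$ whose gate in $I$ is nonzero. It thus differs from $\bar u\cdot\bar z$ by at most 6. ∎

### A.2. Proofs of Theorem 1 and Corollary 1

The function $f(x)=\cosh\sqrt x$ is convex and increasing on $[0,\infty)$, because its power series has nonnegative coefficients. Let $\|g\|\le\rho$, and write $\theta\cdot g=c\rho\|\theta\|$ with $|c|\le1$. Then

$$\|\theta+g\|^2\le\tfrac{1+c}2(\|\theta\|+\rho)^2+\tfrac{1-c}2(\|\theta\|-\rho)^2 .$$

Applying $f$ gives a pointwise form of the hyperbolic cosine estimates of [21]:

$$\cosh\|\theta+g\|\le\cosh\|\theta\|\cosh\rho+\operatorname{shc}(\|\theta\|)\operatorname{shc}(\rho)\,\theta\cdot g. \tag{8}$$

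**One update.** Put $\Gamma(\theta,v)=v\cosh(\lambda\|\theta\|/\sqrt v)$, with $\Gamma(0,0)=0$, and $A=\exp(\lambda^2+\lambda+3)$. Consider a block that is updated by $g$, and drop its index. We claim that

$$\Gamma(\theta+g,v')\le\Gamma(\theta,v)+\lambda^2\alpha\,\theta\cdot g+A\rho^2. \tag{9}$$

If $v=0$, then $\theta=0$ and the claim is immediate. Otherwise put $x=\lambda\|\theta\|/\sqrt{v'}$ and $\eta=\rho/\sqrt{v'}$. By (8), it suffices to show

$$v'\cosh x\cosh(\lambda\eta)\le\Gamma(\theta,v)+A\rho^2 .$$

Suppose first that $x\le\lambda^2+3$. Convexity of $f$ gives $\cosh(\lambda\eta)\le1-\eta^2+\eta^2\cosh\lambda$. So the left side is at most $v\cosh x+\rho^2\cosh x\cosh\lambda$, which is at most $\Gamma(\theta,v)+A\rho^2$.

Suppose next that $x>\lambda^2+3$. Then $x\tanh x\ge x-1\ge\lambda^2+2$. Put $b=\sqrt{v'/v}$, so that $b-1\ge\ln b\ge\eta^2/2$. Convexity of $\ln\cosh$ gives

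$$\cosh(bx)\ge\exp\big((b-1)x\tanh x\big)\cosh x\ge b^{\lambda^2+2}\cosh x .$$

Hence

$$\Gamma(\theta,v)=v'b^{-2}\cosh(bx)\ge v'\exp(\lambda^2\eta^2/2)\cosh x\ge v'\cosh x\cosh(\lambda\eta).$$

This proves (9).

**Summation.** In a round with a mistake, the linear terms of (9) have a nonpositive sum over the blocks, because $\hat y_t$ maximizes the score. After $M\ge1$ mistakes, Lemma 1 therefore gives

$$\sum_i\Gamma(\theta^i,v_i)\le96AnM,\qquad\sum_{i\in I}v_i\le5M .$$

Let $\Theta^2=\sum_{i\in I}\|\theta^i\|^2$. Apply Jensen's inequality to $f$, with weights $v_i/(5M)$ at the points $\lambda^2\|\theta^i\|^2/v_i$ for $i\in I$, and the remaining weight at $0$. We obtain

$$\cosh\big(\lambda\Theta/\sqrt{5M}\big)\le20An+1 .$$

Since $\ln(40An+2)\le\ln A+\ln n+4=2\lambda^2+\lambda$ and $\lambda\ge2$, it follows that $\Theta\le2.5\lambda\sqrt{5M}$.

For a mistake in round $t$, put $\bar z_t=\bar\phi(x_t,y_t)-\bar\phi(x_t,\hat y_t)$. Lemma 1(b) gives $\tilde u\cdot\tilde z_t\ge\gamma(1-\ell_\gamma(\bar u,x_t,y_t))-\delta\gamma$. Summing over the mistakes,

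$$\gamma\big((1-\delta)M-L\big)\le\|\tilde u\|_{2,2}\,\Theta\le\frac{\delta\gamma}6\sqrt{6s}\cdot2.5\lambda\sqrt{5M}.$$

Thus $M\le L/(1-\delta)+\sqrt{CM}$. Solving for $M$ proves Theorem 1. ∎

*Proof of Corollary 1.* Theorem 1 with $\delta=1/2$ and $L=0$ gives $\mathrm{Onl}(\gamma)\le6s(\ln n+7)$.

Put $\varepsilon=\gamma/12$. The maps $\Phi=\tilde z/\sqrt{96n}$ and $\Psi=\tilde u/(\varepsilon\sqrt{6s})$ turn margin $\gamma$ into margin $1/(4\sqrt{sn})$. So $\mathrm{Ker}(\gamma)\le16sn$.

Clearly $1\le s\le d$. If $n\ge2^k$, index $2^k$ of the sets in the definition of the width by $y\in\{\pm1\}^k$. Put $z_t^j=y_tr_je$ for $j\in A_y$, and set the other blocks to zero. The hypothesis with blocks $w^y_je$ on $A_y$, and zero elsewhere, realizes $y$ with margin $\varepsilon$. Hence $k\le d$, so $n<2^{d+1}$. The remaining inequalities follow. ∎

### A.3. Proof of Theorem 2

We need a known fact about polytopes (compare [16]), and include a short proof.

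**Lemma 4.** *For integers $D\ge2$ and $\log_2D\le k\le D$, there is a set $S\subseteq\{\pm1\}^D$ with $|S|\le2^{9k}$ whose convex hull contains $\sqrt{k/(6D)}\,[-1,1]^D$.*

*Proof.* Let $g=\lceil D/k\rceil\le\min\{D,2D/k\}$. Polynomials of degree at most three over a field of characteristic two give 4-wise independent uniform signs $\xi_1,\dots,\xi_g$ on a space $\Omega$ of size at most $16g^4$.

Since $\mathbb E(b\cdot\xi)^4\le3\|b\|_2^4$, Hölder's inequality gives $\mathbb E|b\cdot\xi|\ge\|b\|_2/\sqrt3$ for all $b$. By separation, the set $\{\mathbb E[c\,\xi]:c\in[-1,1]^\Omega\}$ contains the Euclidean ball of radius $1/\sqrt3$.

Consider the vectors $(\xi_a(\omega)\zeta_t)_{a\le g,\,t\le k}$ with $\omega\in\Omega$ and $\zeta\in\{\pm1\}^k$. There are at most $16g^42^k\le2^{9k}$ of them. Given $y\in[-1,1]^{g\times k}$, choose $c_t\in[-1,1]^\Omega$ with $\mathbb E[c_t\xi_a]=y_{at}/\sqrt{3g}$, and draw $\zeta_t$ with conditional mean $c_t(\omega)$. The mean vector is $y/\sqrt{3g}$. Keep $D$ of the coordinates. ∎

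**A decomposition.** Rescale so that $\gamma=12$, and let $D=d+1$. No $D$ instances are shattered with margin 1. Taking $D$ instances that are orthonormal in every block shows that $\|w\|_1<\sqrt D$ on $\mathcal W$. Write $w(A)=\sum_{j\in A}w_j$.

Let $k$ and $S$ be as in Lemma 4. We claim that $n(\sqrt{6D/k})<|S|$. Otherwise, index disjoint sets $A_\sigma$ by $\sigma\in S$, and put $z_t^j=\sigma(t)e$ on $A_\sigma$ for $t\le D$. By downward closure, each $\sqrt{6D/k}\,\sigma$ is the score vector of a hypothesis. By convexity, so is every point of $[-1,1]^D$, a contradiction.

Lemma 2 with $r=(1,\dots,1)$ now gives a vector $a^k$ with $\|a^k\|_1\le\sqrt D\,2^{9k}\le2^{10k}$. For every $w\in\mathcal W$, the set $E_k=\{j:w_j>2a^k_j\}$ satisfies

$$w(E_k)\le5\sqrt{D/k}. \tag{10}$$

Let $k_0=\lceil\log_2D\rceil$ and $k_l=\min\{2^lk_0,D\}$. Let $m\le k_0$ be the first index with $k_m=D$. Put $q_l=11k_l$, and let $J_l$ multiply block $j$ by $(2^{-10k_l}a_j^{k_l})^{1/q_l}$. Every instance has $\|J_l\bar z\|_{2,q_l}\le1$.

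If $P$ is disjoint from $E_{k_l}$, and $w(P)\le B$ with $B\ge1$, then Hölder's inequality gives

$$\sum_{j\in P}w_j\|\theta^j\|\le B\Big(\sum_{j\in P}w_j\|\theta^j\|^{q_l}\Big)^{1/q_l}\le2B\,\|J_l\b\theta\|_{2,q_l}. \tag{11}$$

**Part (b).** Predict with $\nabla G(\bar\theta)$, where $G(\bar\theta)=\sum_{l=0}^mg_{q_l}(J_l\bar\theta)$, and add $\bar z_t$ to $\bar\theta$ after each mistake. By (1), $G(\bar\theta)\le(m+1)M/2$.

Let $w=|\bar u|$. Put $j$ in $P_l$ if $l$ is the first index with $j\notin E_{k_l}$. By (10), $w(P_l)\le B_l$, where $B_0=\sqrt D$ and $B_l=5\sqrt{D/k_{l-1}}$. The remaining coordinates lie in $E_D$ and have mass at most 5. By (11) and Cauchy–Schwarz,

$$12(M-L)\le\sum_jw_j\|\theta^j\|\le5M+2\Big((m+1)M\sum_lq_lB_l^2\Big)^{1/2}.$$

Since $\sum_lq_lB_l^2=O(D\log D)$, we get $M\le2L+\sqrt{CM}$ with $C=O(D\log^2D)$. This proves (b).

**Part (a).** Put $N=k_0$, and take a shattered tree of depth $T$. After discarding fewer than $N$ levels we may assume $T=N\Delta$ with $\Delta\ge1$. Draw the labels uniformly, and let $w=|\bar u(y)|$ and $\bar\theta=\sum_ty_t\bar z_t$. Then $12T\le\sum_jw_j\|\theta^j\|$.

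The coordinates in $E_D$ contribute at most $5T$. By (1), $\mathbb E\|J_0\bar\theta\|_{2,q_0}^2\le q_0T$. So by (11), the coordinates outside $E_{k_0}$ contribute $O(\sqrt{TDN})$ in expectation.

Let $v\in\mathcal W$ be the restriction of $w$ to $E_{k_0}\setminus E_D$. It suffices to prove

$$\mathbb E\sum_jv_j\|\theta^j\|=O(\sqrt{TDN}), \tag{12}$$

for then $T=O(DN)$.

Divide the rounds into $N$ phases of length $\Delta$. For phase $\varphi$ put $X_{j\varphi}=\|\sum_{t\in\varphi}y_tz_t^j\|/\sqrt\Delta$. Iterating (8) gives $\mathbb E\cosh(xX_{j\varphi})\le\exp(x^2/2)$, conditionally on the earlier phases. Hence, under the same conditioning,

$$\Pr(X_{j\varphi}>x)\le2\exp(-x^2/2). \tag{13}$$

For $l<m$, let $C_{l\varphi}=\{j:X_{j\varphi}>\sqrt{60k_l}\}$. Values $X_{j\varphi}\le\sqrt{60k_0}$ contribute $O(\sqrt D)$ to $\sum_jv_jX_{j\varphi}$, by (10). Values above $\sqrt{60D}$ contribute $O(1)$ in expectation, by (13) and $v\le2a^D$. Therefore

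$$\mathbb E\sum_jv_j\|\theta^j\|\le\sqrt\Delta\cdot O\Big(N\sqrt D+\sum_{\varphi}\sum_{l<m}\sqrt{k_l}\;\mathbb E\,v(C_{l\varphi})\Big).$$

The pairs $(l,\varphi)$ lie on fewer than $2N$ diagonals, on each of which $\varphi-l$ is constant. So (12) follows once we show that each diagonal contributes $O(\sqrt D)$ to the double sum.

**One diagonal.** Fix a diagonal, let $l$ range over its levels, and write $\varphi_l$ and $C_l$ for its phases and sets. Put

$$Z_l=C_l\setminus\bigcup_{l'>l}C_{l'},\qquad\beta_l=\mathbb E\,v(Z_l).$$

Since $\sum_{l\le l'}\sqrt{k_l}\le4\sqrt{k_{l'}}$, it is enough to show that $\sum_l\sqrt{k_l}\beta_l=O(\sqrt D)$. We do this by turning the diagonal into a fixed sample.

Take $S_l$ from Lemma 4 with $k=k_l$. Build a branching tree whose nodes at level $l$ are the tuples $(\sigma_{l'})_{l'\le l}$ with $\sigma_{l'}\in S_{l'}$. There are at most $2^{18k_l}$ such nodes. Give each of them fresh uniform labels for phase $\varphi_l$. Give the root labels for the earlier phases, and each leaf labels for the later ones.

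The path to a leaf $\sigma$ then carries a uniform label sequence, with its own $v$ and $Z_l$. Each node at level $l$ determines a set $C_l$, and we say that it *claims* the coordinates in that set.

By (13), a given coordinate is claimed somewhere with probability at most

$$\eta=\sum_l2^{18k_l}\cdot2\exp(-30k_l)\le D^{-23}.$$

The same bound holds for claims by nodes off the path to $\sigma$, conditionally on all the labels of that path. This is because each such node has fresh labels for its own phase.

Take $Q=32D^4$ independent copies of the branching tree. Fix $\sigma$ and $l$. In copy $i$, remove from the set $Z_l$ of leaf $\sigma$ all coordinates that are claimed off the path or in an earlier copy. Let $Y_i\in[0,\sqrt D]$ be the mass of what remains, under the vector $v$ of that leaf.

Let $U$ be the set of all claimed coordinates, and let $v^*=\mathbb Ev$. Conditionally on the earlier copies, $Y_i$ has mean at least $\beta_l-\eta\sqrt D-v^*(U)$. By Markov's inequality, $v^*(U)\le2Q\eta\sqrt D$ with probability at least $1/2$. On that event, all these conditional means are at least $\beta_l-1/(2D)$.

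By the Azuma–Hoeffding inequality, the average of the $Y_i$ falls $1/(2D)$ below the average of their conditional means with probability at most $\exp(-16D)$. There are at most $D2^{18D}\le\exp(14D)$ pairs $(\sigma,l)$. So we can fix an outcome in which

$$\frac1Q\sum_iY_i\ge\beta_l':=(\beta_l-1/D)_+\qquad\text{for all }\sigma\text{ and }l. \tag{14}$$

Now define $D$ instances. For a claimed coordinate $j$, take the first copy that claims it, and a deepest node of that copy that claims it. If this node is at level $l$ and has last entry $\sigma_l$, set $z_t^j=\sigma_l(t)e$ for $t\le D$. Unclaimed blocks are zero. By construction, every coordinate counted in some $Y_i$ for the pair $(\sigma,l)$ has $z^j_t=\sigma_l(t)e$.

Fix $\sigma$. In each copy, restrict $v$ to the counted coordinates of all levels, and average over the copies. By (14), we may scale down the part belonging to each level $l$ so that it has mass exactly $\beta_l'$. The resulting profile lies in $\mathcal W$, by convexity and downward closure. Multiplied by $e$, it is a hypothesis with score vector $\sum_l\beta_l'\sigma_l$.

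By Lemma 4, convex combinations of these hypotheses shatter the $D$ instances with margin $\sum_l\beta_l'\sqrt{k_l/(6D)}$. This number must be less than 1. Hence $\sum_l\sqrt{k_l}\beta_l\le\sqrt{6D}+\sqrt D$, as required. ∎

### A.4. Proof of Theorem 3

We use two standard facts. First, if $T$ instances are shattered with margin $\varepsilon$, then for uniform labels

$$\varepsilon\sqrt T\le\mathbb E\max_{w\in\mathcal W}\sum_jw_jX_j,\qquad X_j=\frac1{\sqrt T}\Big\|\sum_ty_tz_t^j\Big\|. \tag{15}$$

Second, suppose that each of $f_1,\dots,f_N$ changes by at most $2b/\sqrt T$ when one label is flipped. The bounded differences inequality gives

$$\mathbb E\max_if_i\le\max_i\mathbb Ef_i+b\sqrt{2\ln N}. \tag{16}$$

**Part (a).** The kernels are the edges of a complete $2^k$-ary tree of depth $h$. Let $\mathcal W$ be the downward closure of the convex hull of the indicators of root-to-leaf paths. Let $\mathcal R$ consist of the vectors in $[0,1]^F$ that are supported on the edges leaving a single node. Then $n(\varepsilon)\le2^k$.

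*Upper bounds.* Assign each of $T$ shattered instances to its node. For a path $P$ put $X_P=\sum_{j\in P}X_j$. Cauchy–Schwarz gives $\mathbb EX_P\le\sqrt h$. For orthogonal instances $X_P$ does not depend on the labels, so (15) gives $s(\varepsilon)\le h/\varepsilon^2$.

In general, a nonzero function $X_P$ is determined by the last edge of $P$ that leaves an occupied node. So there are at most $2^kT$ such functions. By (15) and (16),

$$\varepsilon\sqrt T\le\sqrt h+\sqrt{2\ln(2^kT)},$$

which yields the bound on $\mathrm{Bat}(\varepsilon)$.

*Online bound.* Name the edges leaving each node by $\zeta\in\{\pm1\}^k$. Starting at the root, the adversary presents the $k$ instances with $z_t^\zeta=\zeta_te$. It contradicts each prediction, and then follows the edge named by the labels. The final path separates all $hk$ examples with margin 1.

*Kernel bound.* Suppose that $\Phi$ and $\Psi$ turn margin 1 into margin $\kappa$. At a node, consider the instance whose blocks on the outgoing edges are $\xi_je$, with uniform signs $\xi_j$. By Bessel's inequality, some outgoing edge has $\|\mathbb E[\xi_j\Phi]\|\le2^{-k/2}$.

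Follow such edges from the root, and consider the hypothesis with blocks $\zeta_je$ on the resulting path, with independent uniform signs $\zeta_j$. For each edge $j$ of the path,

$$\kappa\le\mathbb E[\zeta_j\Psi]\cdot\mathbb E[\xi_j\Phi]\le2^{-k/2}\|\mathbb E[\zeta_j\Psi]\|.$$

A second use of Bessel's inequality gives $h2^k\kappa^2\le1$.

**Part (b).** Let $D=16^h$. For $l=1,\dots,h$, put $k_l=4^{h+l}$ and $N_l=2^{14k_l}$, and take $S_l$ from Lemma 4 with $k=k_l$. Let $\mathcal S=S_1\times\dots\times S_h$. Let $P_l$ be the law of $\omega\in\{0,1\}^{\mathcal S}$ with independent entries of mean $1/N_l$.

The kernels are the pairs $(l,\omega)$. The set $\mathcal W$ is the downward closure of the convex hull of the vectors

$$w^\sigma_{l,\omega}=2^{-l}N_l\,\omega_\sigma P_l(\omega),\qquad\sigma\in\mathcal S .$$

Put $\gamma=2^{-h}/5$.

*Online bound.* The adversary plays stages $l=h,\dots,1$, and ends stage $l$ by choosing a distribution $\nu_l$ on at most $D+1$ points of $S_l$. At stage $l$, call $\sigma$ *alive* if $\sigma_{l'}$ is in the support of $\nu_{l'}$ for all $l'>l$. The number $V$ of alive elements satisfies

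$$\log_2V\le h(4h+1)+12k_l\le13k_l,$$

so $V\le N_l/2$.

The stage has $D$ instances. Block $(l,\omega)$ of instance $t$ is $\sigma_l(t)e$ if $\sigma$ is the only alive element with $\omega_\sigma=1$. All other blocks are zero. For alive $\sigma$, the hypothesis $w^\sigma e$ gives instance $t$ the score

$$2^{-l}(1-1/N_l)^{V-1}\sigma_l(t),$$

and the middle factor is at least $1/2$.

The adversary contradicts all $D$ predictions, which produces labels $y$. By Lemma 4 and Carathéodory's theorem, it can choose $\nu_l$ with mean $2^{l-h}y/\sqrt6$. The average of $w^\sigma e$ under $\nu_1\otimes\dots\otimes\nu_h$ separates all $hD$ examples with margin at least $2^{-h}/(2\sqrt6)\ge\gamma$.

*Batch bound.* Fix $T$ instances that are shattered with margin $c\gamma$. With $\omega\sim P_l$, define two functions of the labels:

$$Z_{\sigma l}=\mathbb E_\omega[N_l\omega_\sigma X_{l,\omega}],\qquad Y_{\sigma l}=\mathbb E_\omega[(N_l\omega_\sigma-1)X_{l,\omega}^2].$$

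The right side of (15) is $\mathbb E\max_\sigma\sum_l2^{-l}Z_{\sigma l}$.

The functions $N_l\omega_\sigma-1$ are orthogonal, with squared norms at most $N_l$. Also $\mathbb EX_{l,\omega}^4\le3$. So Bessel's inequality gives $\sum_\sigma\mathbb EY_{\sigma l}^2\le3N_l$. Hence the set $\Lambda_l=\{\sigma:\mathbb EY_{\sigma l}^2>1/N_l\}$ has at most $3N_l^2$ elements.

Each $Y_{\sigma l}$ is a polynomial of degree at most two in the labels. Bonami's lemma [20] states that such a polynomial has $\mathbb EY^4\le81(\mathbb EY^2)^2$. Thus

$$\sum_{\sigma\notin\Lambda_l}\mathbb EY_{\sigma l}^4\le243<4^4 .$$

Cauchy–Schwarz gives $Z_{\sigma l}^2\le\mathbb E_\omega X_{l,\omega}^2+Y_{\sigma l}$. It follows that $\mathbb E\max_{\sigma\notin\Lambda_l}Z_{\sigma l}\le\sqrt5$. Here and below, an empty maximum is zero.

Let $W_l=\max_{\sigma\in\Lambda_l}\sum_{l'\ge l}2^{-l'}Z_{\sigma l'}$. Since $\mathbb EZ_{\sigma l'}\le1$, (16) gives

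$$\mathbb EW_l\le2^{1-l}\Big(1+\sqrt{2\ln(3N_l^2)}\Big)=O(2^h).$$

A second use of (16) gives $\mathbb E\max_lW_l=O(2^h)$.

For each $\sigma$, split $\sum_l2^{-l}Z_{\sigma l}$ at the first $l$ with $\sigma\in\Lambda_l$, if there is one. Then (15) gives $c\gamma\sqrt T\le\sqrt5+O(2^h)$. So $T=O(16^h/c^2)$. ∎

### A.5. Proofs of Theorem 4 and Corollary 2

**Lemma 5.** *Suppose that a kernel turns margin $\gamma$ into margin $\kappa$. Then there are nonnegative vectors $a(r),b(w)\in\mathbb R^F$, of Euclidean norm at most one, such that for all $w\in\mathcal W$, $r\in\mathcal R$ and $c\in[0,1]^F$,*

$$\sum_jw_jr_jc_j\ge\gamma\quad\Longrightarrow\quad\sum_ja_j(r)b_j(w)c_j\ge\kappa. \tag{17}$$

*Proof.* Replacing $\Phi(\bar z)$ by $(\Phi(\bar z)-\Phi(-\bar z))/2$, we may assume that $\Phi$ is odd.

Fix $m$. For $\xi\in\{\pm1\}^{F\times m}$, let $f_r(\xi)$ be the value of $\Phi$ at the instance with blocks $r_j\xi^j/\sqrt m$. Define $g_w(\xi)$ from $\Psi$ in the same way. Expand both functions in the Fourier–Walsh basis. Oddness gives $\hat f_r(\emptyset)=0$. For a nonempty set $A$ of positions, let $j(A)$ be the first block that $A$ meets, and put

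$$a_j(r)^2=\sum_{j(A)=j}\|\hat f_r(A)\|^2,\qquad b_j(w)^2=\sum_{j(A)=j}\|\hat g_w(A)\|^2 .$$

By Parseval's identity, both vectors have norm at most one.

Let $\xi$ be uniform. Obtain $\xi'$ by multiplying each entry of block $j$ by an independent sign of mean $c_j$. By Cauchy–Schwarz,

$$\mathbb E\,g_w(\xi')\cdot f_r(\xi)=\sum_{A\neq\emptyset}\hat g_w(A)\cdot\hat f_r(A)\prod_{(j,t)\in A}c_j\le\sum_ja_j(r)b_j(w)c_j .$$

If $\sum_jw_jr_jc_j>\gamma$, the original score is at least $\gamma$ with probability tending to one as $m\to\infty$. The left side is then at least $\kappa-o(1)$. The same holds if $\sum_jw_jr_jc_j=\gamma=w\cdot r$, because the score is then always $\gamma$.

Take limits of all the vectors $a(r)$ and $b(w)$ along one free ultrafilter in $m$. This proves (17) in these two cases. The remaining case follows by continuity, moving $c$ toward $(1,\dots,1)$. ∎

*Proof of Theorem 4(a).* The kernel (3) has feature blocks $\Phi^j=\mathbf 1_{[0,\pi_j]}\otimes z^j$ in $L_2(0,\infty)\otimes H$. For $\tau_j>0$, let $\Psi^j=\tau_j^{-1}\mathbf 1_{[0,\tau_j]}\otimes u^j$. With $r=|\bar z|$ and $w=|\bar u|$,

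$$\|\Phi^j\|^2=\pi_jr_j^2,\qquad\|\Psi^j\|^2=w_j^2/\tau_j,\qquad\Psi^j\cdot\Phi^j=\min\{1,\pi_j/\tau_j\}\,u^j\cdot z^j. \tag{18}$$

Take $a$ and $b$ from Lemma 5, and let $t=\gamma/\kappa$. Choose $\pi_j=a_j^2/r_j^2$ and $\tau_j=w_j^2/(tb_j)^2$. Set $\pi_j=0$ if $r_j=0$, and $\Psi^j=0$ if $w_jb_j=0$. Then $\|\Phi\|\le1$ and $\|\Psi\|\le t$.

Every block outside $J=\{j:w_jr_j>ta_jb_j\}$ satisfies $\Psi^j\cdot\Phi^j=u^j\cdot z^j$. The mass $\mu=\sum_{j\in J}w_jr_j$ is less than $\gamma$, for otherwise $c=(\gamma/\mu)\mathbf 1_J$ would violate (17). Thus $|\Psi\cdot\Phi-\bar u\cdot\bar z|\le\gamma$. The maps $\Phi$ and $\Psi/t$ therefore turn margin $(1+\delta)\gamma$ into margin $\delta\gamma/t=\delta\kappa$. ∎

*Proof of Theorem 4(b).* Apply (17) with $r=(1,\dots,1)$. By Cauchy–Schwarz, every kernel has $\kappa^2\le\sum_ja_j^2c_j^2$ for all $c$ admissible in (4). Since $\sum_ja_j^2\le1$, the right side of (4) is at least $\kappa^2$.

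Conversely, take an optimal $\pi$, with value $\kappa_*^2$, and let $\Phi(\bar z)=(\sqrt{\pi_j}z^j)_j$. For a hypothesis $\bar u$, the instances with $\bar u\cdot\bar z\ge\gamma$ form a convex set, and their profiles are admissible in (4). If this set is nonempty, its image under $\Phi$ is convex and at distance at least $\kappa_*$ from the origin. So some unit vector $\Psi(\bar u)$ has inner product at least $\kappa_*$ with all of the image. Linearity of $\Phi$ handles the negative labels.

Finally, the inner minimum in (4) is concave in $\pi$. If it is also symmetric, the uniform weights maximize it. ∎

*Proof of Corollary 2.* For (a), take uniform weights in (4) and put $x_j=c_j^q$. We must minimize the concave function $\frac1F\sum_jx_j^{2/q}$ over $x\in[0,1]^F$ with $\sum_jx_j=\gamma^q$. The minimum is at a vertex, which has $k$ entries equal to one and at most one other nonzero entry. This gives the formula.

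For (b), use (18) with $\pi_j=r_j^{q-2}$ and $\tau_j=(\gamma w_j^{p-1})^{q-2}$, omitting zero blocks. Since $(p-1)(q-2)=2-p$, we have $\|\Phi\|^2\le1$ and $\|\Psi\|^2\le\gamma^{2-q}$. With $x=r_j/(\gamma w_j^{p-1})$, the error in block $j$ is at most

$$w_jr_j(1-x^{q-2})_+=\gamma w_j^p\,x(1-x^{q-2})_+\le\gamma w_j^p\,\frac{q-2}{q-1}. \tag{19}$$

The total error is at most $\gamma-\gamma/(q-1)$. After normalizing $\Psi$, the margin is at least $\gamma^{q/2}/(q-1)$.

For matrices, take singular value decompositions $Z=\sum_jr_jE_j$ and $U=\sum_iw_iE_i'$, where $E_j$ and $E_i'$ are outer products of singular vectors. With the same formulas for $\pi_j$ and $\tau_i$, put

$$\Phi(Z)=\sum_jr_j\mathbf 1_{[0,\pi_j]}\otimes E_j,\qquad\Psi(U)=\sum_iw_i\tau_i^{-1}\mathbf 1_{[0,\tau_i]}\otimes E_i' .$$

The norms are as before. By (19), the pair $(i,j)$ contributes an error of at most $\gamma w_i^p\frac{q-2}{q-1}|E_i'\cdot E_j|$. Cauchy–Schwarz and Bessel's inequality give $\sum_j|E_i'\cdot E_j|\le1$, so the same bound on the total error holds.

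For the lower bound, let $k=\min\{F,\lfloor\gamma^{-q}\rfloor\}$. Consider instances with blocks $\gamma\xi_je$, or diagonal entries $\gamma\xi_j$, for $j\le k$ and uniform signs $\xi_j$. The hypothesis that reads coordinate $j$ predicts $\xi_j$ with margin $\gamma$. Hence $\|\mathbb E[\xi_j\Phi]\|\ge\kappa$ for each $j$, and Bessel's inequality gives $k\kappa^2\le1$. ∎
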